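# Network Estimation at the Parametric Rate in the Monotone Single Index Autoregressive Model, Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the monotone single index multi-variate autoregressive model (SIMAM), each of $M$ nodes responds to at most $s$ nodes through an unknown monotone Lipschitz link. Gao and Raskutti (2021) estimate the network from $T$ time points at the rate $T^{-1/3}\sqrt{s\log(TM)}$, under an identifiability condition on the trajectory. We give a polynomial-time algorithm that attains the minimax rate $\sqrt{s\log(eM/s)/T}$ when the innovations have bounded densities. It needs no mixing, stationarity or further smoothness, and identifiability is proved rather than assumed. For binary and count data, where the weights are not exactly identifiable, the same algorithm incurs one extra term, determined by the arithmetic structure of the weights. For generic weights this term is exponentially small in $s$. In-degree of order $\log T$ is then necessary and sufficient for the parametric rate.

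## 1 Introduction

An influence network records how the present state of each node depends on the past of the others. The SIMAM of Gao and Raskutti (2021) allows such a network to be estimated without specifying how a node responds to its input. Their analysis leaves three questions.

1. Their rate is $T^{-1/3}$, while known links allow $T^{-1/2}$. Must the network estimate pay for the unknown link when the process does not mix?
2. Their identifiability condition concerns the realized trajectory, and they note that dependence makes it hard to verify. Can it be replaced by conditions on the mechanism generating the data?
3. Both of their applications involve counts. What can be learned about the weights when no covariate is continuous?

We answer these questions with one algorithm. The difficulty is that a fitted link averages responses from many times, and later covariates depend on those responses. Without mixing, the resulting correlation need not decay. We therefore never fit the link while estimating the network. Each response is compared with one other response, the one observed when the candidate index next returns to the same small interval.

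### 1.1 Related works

The closest works are Gao and Raskutti (2021) and Dai et al. (2021). The latter obtain a cube-root rate for independent data and ask whether additional smoothness would improve it. For independent data, root-$n$ estimators are known in fixed dimension under smoothness conditions (Balabdaoui et al., 2019), and in high dimension for Gaussian designs (Plan et al., 2017).

Parametric rates without mixing are known for linear systems (Simchowitz et al., 2018) and for known expansive links (Kowshik et al., 2021). Arya et al. (2026) treat unknown links under adaptive sampling, with independent contexts whose score function is known. Discrete regressors are known to destroy point identification in index models (Horowitz, 2009), and Komarova (2013) computes sharp bounds for binary responses. We know of no earlier parametric rate for unknown links along a non-mixing trajectory, and no earlier connection between their estimation and Littlewood–Offord theory.

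Several ingredients are borrowed. Differencing matched observations appears in Yatchew (1997) and Ahn et al. (2018), and differencing against future values in Arellano and Bover (1995). Shi et al. (2018) use cyclic monotonicity for estimation. Our iteration descends from the Isotron (Kalai and Sastry, 2009). It uses shrinking $\ell_1$ balls (Agarwal et al., 2012), a greedy form of Maurey's sparsification (Pisier, 1981; Jones, 1992), and majority selection (Hsu and Sabato, 2016). Bounded conditional densities are the standard assumption of smoothed online learning (Haghtalab et al., 2021).

### 1.2 Contributions

- We introduce a pseudo-gradient whose noise is a martingale, up to a small boundary term, under arbitrary temporal dependence.
- For continuous data we attain the minimax rate in polynomial time (Theorem 1, Proposition 4).
- For count data we bound the error by the parametric rate plus the reciprocal of the least common denominator of the weights (Theorem 2). The extra term has the right order for equal weights and the right exponential order for generic weights (Corollary 3, Proposition 5).
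- We obtain a prediction bound in which the costs of the link and the network add (Proposition 6).

## 2 Preliminaries

### 2.1 Notations

We observe $X_0,\dots,X_{T+1}\in\mathbb R^M$, with $M\ge2$, adapted to a filtration $(\mathcal F_t)$. The innovations are $Z_t=X_t-\mathbb E(X_t\mid\mathcal F_{t-1})$. Sums over $t$ run over $[T]=\{1,\dots,T\}$. Put
$$\bar X=\frac1T\sum_tX_t,\qquad \|w\|_T^2=\frac1T\sum_t\big(w^\top(X_t-\bar X)\big)^2 .$$

For $1\le s\le M$, let $\Phi_s$ keep the $s$ entries of largest magnitude, and let $\|v\|_{(s)}=\|\Phi_s(v)\|_2$. Splitting $w$ into blocks of $s$ entries of decreasing magnitude gives
$$|\langle v,w\rangle|\le\|v\|_{(s)}\big(\|w\|_2+\|w\|_1/\sqrt s\big).\tag{1}$$
For nonzero $u,u'$, the quantity $\varrho(u,u')=\min_\pm\big\|u/\|u\|_2\pm u'/\|u'\|_2\big\|_2$ is a metric on the lines they span.

Positive constants $c,C$ may change from line to line. They never depend on $s$, $M$, $T$ or the confidence level.

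### 2.2 Least common denominator

For a unit vector $u$ and the constant $p$ of assumption (B2) below, define
$$D(u)=\inf\big\{z>0:\ p\operatorname{dist}(zu,\mathbb Z^M)^2<\log(\sqrt p\,z)\big\}.$$
This is the least common denominator of Rudelson and Vershynin (2008), in the form of Vershynin (2014). It measures how far $u$ must be dilated before it comes close to the integer lattice. If $z\|u\|_\infty\le1/2$, the distance equals $z$. Hence
$$D(u)\ge1/(2\|u\|_\infty).\tag{2}$$

## 3 Model and Algorithm

### 3.1 Monotone single index multi-variate autoregressive model

The model is $\mathbb E(X_{t+1,j}\mid\mathcal F_t)=f_j^*(X_t^\top u_j^*)$, with network $A^*=(u_1^*,\dots,u_M^*)$. Columns are estimated separately, so we fix $j$ and write
$$u^*=u_j^*,\qquad f=f_j^*,\qquad Y_t=X_{t+1,j},\qquad m_t=f(X_t^\top u^*).$$
Thus $Y_t=m_t+Z_{t+1,j}$. The analysis of column $j$ does not use the equations of the other nodes.

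### 3.2 Revisit differences and algorithm

Given $u\in\mathbb R^M$ and $b>0$, assign each $t\in[T]$ to the bin $\lfloor u^\top X_t/b\rfloor$. Let $t^-$ be the previous time in the same bin. If $t$ is the first time in its bin, let $t^-$ be the last one. Then $t\mapsto t^-$ permutes each bin cyclically. Writing $t\mapsto t^+$ for its inverse, define
$$G_b(u)=\frac1T\sum_tX_t(Y_t-Y_{t^+})=\frac1T\sum_t(X_t-X_{t^-})Y_t .$$

The first expression is the pseudo-gradient of Gao and Raskutti, with $Y_{t^+}$ replacing the isotonic fit. In the second, the coefficient of $Y_t$ is $\mathcal F_t$-measurable except at first visits. At $u=0$ there is a single bin, and we write $G(0)$.

**Algorithm 1.** The inputs are $s$, the bounds $L,M_x,\beta\ge1$ of Section 4.1, and $\lambda\in(0,1/10]$. Put
$$q=\frac{\lambda}{\sqrt\beta},\quad Q=\frac{10}{\lambda q},\quad \eta=\frac1{8LMM_x^2},\quad K=\lceil32MM_x^2Q^2\rceil,\quad n=\lceil16sM_x^2Q^2\rceil .$$
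Start from $\hat u_0=0$. For $l=0,1,\dots$, while $q^l\ge T^{-1/2}$, run the following stage with
$$r=r_l=q^l,\qquad \delta=\delta_l=qr/10,\qquad b=\lambda\delta=r/Q .$$

1. Set $\mathcal K=\{v:\|v-\hat u_l\|_2\le r,\ \|v-\hat u_l\|_1\le\sqrt{2s}\,r\}$ and $v_1=\hat u_l$.
2. For $k=1,\dots,K$:
   - Choose $a_1,\dots,a_n$ successively from the atoms $\pm\sqrt{2s}\,r e_1,\dots,\pm\sqrt{2s}\,r e_M$. The atom $a_i$ minimizes $\|w\|_T^2+\|w\|_2^2$ at $w=\sum_{i'\le i}(a_{i'}-v_k+\hat u_l)$.
   - Set $u_k=\hat u_l+n^{-1}\sum_ia_i$.
   - Let $v_{k+1}$ be the Euclidean projection of $v_k+\eta G_b(u_k)$ onto $\mathcal K$.
3. Select a nonzero $u_k$ such that more than half of $u_1,\dots,u_K$ are nonzero and within $\varrho$-distance $3\delta$ of it.
4. Round the entries of $\Phi_s(u_k/\|u_k\|_2)$ toward zero to multiples of $\delta/\sqrt s$. Choose the sign of this vector so that its inner product with $G(0)$ is nonnegative, and call the result $\hat u_{l+1}$.
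5. If step 3 fails or $\|\hat u_{l+1}-\hat u_l\|_2>2r$, stop and return $\hat u_l$.

If the algorithm does not stop early, it returns the last $\hat u_{l+1}$. We call the output $\hat u$. The algorithm is deterministic, and its running time is polynomial in $M$, $T$, $M_x$ and $Q$.

## 4 Main results

### 4.1 Assumptions

#### 4.1.1 Model and boundedness

The first assumption is shared with Gao and Raskutti.

**(A)** Almost surely $|X_{t,i}|\le M_x$, and the coordinates of $X_t$ are independent given $\mathcal F_{t-1}$. The link $f$ is non-decreasing and $L$-Lipschitz. The vector $u^*$ has unit length and at most $s$ nonzero entries.

By clipping $f$, we may assume $|f|\le M_x$.

#### 4.1.2 Noise distribution and signal strength

Fix $\kappa\in(0,1]$. We consider two kinds of data.

**(B1) Continuous data.** Given $\mathcal F_{t-1}$, each $X_{t,i}$ has a density bounded by $\rho$. The *signal event* is
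$$\frac1T\sum_t\mathbb E\big[f'(X_t^\top u^*)\mid\mathcal F_{t-1}\big]\ge\kappa .$$

**(B2) Count data.** Each $X_{t,i}$ is integer valued. Given $\mathcal F_{t-1}$, there are two consecutive integers that it takes with probability at least $p$ each. The *signal event* is
$$\frac1T\sum_t\operatorname{Var}(m_t\mid\mathcal F_{t-1})\ge\kappa .$$

Let $\mathcal E$ be the intersection of the signal event with the event
$$\|w\|_T^2\le\beta\|w\|_2^2\quad\text{for all $s$-sparse }w.\tag{3}$$

**Remark.** Condition (3) always holds with $\beta=sM_x^2$. The signal event says that the node is not almost always saturated. Some such condition is needed, because a process that stays where $f$ is flat carries no information about $u^*$. Under (B1) it holds surely if $f'\ge\kappa$ on the range of the index.

The conditional laws are unknown and may depend on the entire past. For an example that never mixes, take $X_{t+1,j}=\tanh(3X_{t,j})+Z_{t+1,j}$ with noise uniform on $[-0.1,0.1]$. It satisfies (A) and (B1), and each coordinate has two disjoint invariant sets.

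Assumptions (B1) and (B2) replace the identifiability condition of Gao and Raskutti. They do not follow from it, and we claim no parametric rate under that condition alone.

### 4.2 Convergence Guarantee

For $\gamma\in(0,1)$, put $H=s\log(eM/s)+\log(1/\gamma)$.

**Theorem 1 (continuous data).** *Assume (A) and (B1). There are $\lambda$, depending only on $(L,M_x,\rho,\kappa)$, and $C$, depending only on these and $\beta$, such that with probability at least $\mathbb P(\mathcal E)-\gamma$,*
$$\|\hat u-u^*\|_2\le C\sqrt{H/T}.$$
*Both $C$ and $1/\lambda$ are polynomially bounded in $L,M_x,\rho,1/\kappa,\beta$.*

Suppose $\mathcal E$ holds for all columns simultaneously with probability tending to one. Since $\log M\le s\log(eM/s)$, a union bound gives
$$M^{-1/2}\|\widehat A-A^*\|_F\le\max_j\|\hat u_j-u_j^*\|_2=O_p\Big(\sqrt{s\log(eM/s)/T}\Big),$$
where $\hat u_j$ here denotes the output for column $j$.

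**Theorem 2 (count data).** *Assume (A) and (B2). There are $\lambda$, depending only on $(L,M_x,p,\kappa)$, and $\mu,C>0$, depending only on these and $\beta$, such that the following holds. If $\|u^*\|_\infty\le\mu$, then with probability at least $\mathbb P(\mathcal E)-\gamma$,*
$$\|\hat u-u^*\|_2\le C\Big(\sqrt{H/T}+\frac1{D(u^*)}\Big).$$

The algorithm does not need to know $D(u^*)$. Its error never exceeds 2, so (2) also gives the bound $C(\sqrt{H/T}+\|u^*\|_\infty)$ for every $u^*$. For typical weights, much more is true.

**Corollary 3 (generic weights).** *Let the nonzero part of $u^*$ be $a/\|a\|_2$, where $a_1,\dots,a_s\in[-1,1]$ are independent with densities at most $\rho_0$. Outside a set of $a$ of probability at most $Ce^{-cs}$, every process with index $u^*$ satisfying (A) and (B2) obeys*
$$\|\hat u-u^*\|_2\le C\big(\sqrt{H/T}+e^{-cs}\big)$$
*with probability at least $\mathbb P(\mathcal E)-\gamma$. The constants may also depend on $\rho_0$. In particular, the rate is $\sqrt{H/T}$ once $s\ge C\log T$.*

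### 4.3 Lower bounds

**Proposition 4.** *Let $2\le s\le M/8$ and $T\ge s\log(eM/s)$. Under either (B1) or (B2), there is a finite family of processes satisfying (A), with absolute constants and $\mathbb P(\mathcal E)\ge1-e^{-T}$, such that every estimator $\tilde u$ satisfies*
$$\mathbb P\Big(\|\tilde u-u^*\|_2\ge c\sqrt{s\log(eM/s)/T}\Big)\ge c$$
*for some member. If $s\ge C$, all members can be taken to have $\|u^*\|_\infty\le C/\sqrt s$ and $D(u^*)\ge e^{cs}$.*

Let $\operatorname{gap}(u^*)$ be the smallest distance between distinct values of $x^\top u^*$ over $x\in\mathbb Z^M\cap[-M_x,M_x]^M$.

**Proposition 5.** *Assume (A) and (B2), and let $u^*$ have at least two nonzero entries. The same process satisfies these assumptions with a $2L$-Lipschitz link and an index $u'$ such that*
$$\|u'-u^*\|_2=\operatorname{gap}(u^*)/(6M_x).$$
*If the nonzero weights are $\pm1/\sqrt s$, the gap is $1/\sqrt s$. For the weights of Corollary 3, it is at least $e^{-Cs}$ with probability at least $1-e^{-s}$.*

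No estimator can distinguish $u'$ from $u^*$. For equal weights, the unavoidable error therefore has order $s^{-1/2}$, which matches Theorem 2. For generic weights it lies between $e^{-Cs}$ and $Ce^{-cs}$. If $2\le s\le c\log T$ with $c$ small, it exceeds a constant times $T^{-1/4}$.

### 4.4 Prediction

Put $h=T^{-1/3}$. Let $\mathcal M_h$ consist of the non-decreasing functions on $[-\sqrt sM_x,\sqrt sM_x]$ that are constant on each $[kh,(k+1)h)$ and take values in $h\mathbb Z\cap[-M_x,M_x]$. Let $\hat f$ minimize $\sum_t(Y_t-g(X_t^\top\hat u))^2$ over $g\in\mathcal M_h$. It can be computed by dynamic programming.

**Proposition 6.** *Under (A), with probability at least $\mathbb P(\mathcal E)-\gamma$,*
$$\frac1T\sum_t\big(\hat f(X_t^\top\hat u)-m_t\big)^2\le C\Big(\|\hat u-u^*\|_2^2+T^{-2/3}\log(es)+\frac{s\log(MT/\gamma)}T\Big).$$

## 5 Proof Overview

Both theorems follow from one property: the bin of an incorrect index cannot predict $m_t$, even with the help of the whole past. Put $d(u)=\operatorname{dist}(u^*,\mathbb Ru)$, so that $d(0)=1$. Using a regular conditional distribution, define
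$$V_t(u,\delta)=\inf_{g:\mathbb Z\to\mathbb R}\mathbb E\Big[\min\Big\{\big(m_t-g(\lfloor u^\top X_t/(\lambda\delta)\rfloor)\big)^2,\ \delta^2\Big\}\ \Big|\ \mathcal F_{t-1}\Big].$$

**Lemma 7 (identifiability).** *In the setting of either theorem, $\lambda$ and $\mu$ can be chosen so that the following holds on $\mathcal E$, with $R=30/q$. For all $\delta\in(0,1]$ with $\delta\ge\epsilon$, and all $u$ with $\|u\|_2\le3$ and $\delta\le d(u)\le R\delta$,*
$$\frac1T\sum_tV_t(u,\delta)\ge(10L\lambda\delta)^2 .\tag{4}$$
*Here $\epsilon=0$ under (B1), and $\epsilon=C/D(u^*)$ under (B2).*

This lemma and Lemma 10 are proved in the appendix.

### 5.1 Iterative Guarantee

Define the noiseless quantities
$$\bar G_b(u)=\frac1T\sum_t(X_t-X_{t^-})m_t,\qquad S_b(u)^2=\frac1T\sum_t(m_t-m_{t^-})^2 .$$

**Lemma 8.** *Write $\bar G=\bar G_b(u)$ and $S=S_b(u)$. For every trajectory and every $w\in\mathbb R^M$,*
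$$\langle\bar G,u^*\rangle\ge\frac{S^2}{2L},\qquad|\langle\bar G,u\rangle|\le\frac{bS}2,\qquad|\langle\bar G,w\rangle|\le S\|w\|_T .$$

*Proof.* Let $F$ be an antiderivative of $f$. It is convex with an $L$-Lipschitz derivative, so
$$(x-x')f(x)\ge F(x)-F(x')+\frac{(f(x)-f(x'))^2}{2L}.$$
Take $x=X_t^\top u^*$ and $x'=X_{t^-}^\top u^*$, and sum over $t$. The values of $F$ cancel because $t\mapsto t^-$ is a permutation. This proves the first claim.

Next,
$$\langle\bar G,w\rangle=\frac1T\sum_tw^\top X_{t^-}(m_{t^-}-m_t).$$
The differences sum to zero within each bin, so we may subtract from $w^\top X_{t^-}$ any quantity that is constant on bins. Subtract the midpoint of the bin for the second claim and $w^\top\bar X$ for the third, and apply Cauchy–Schwarz. ∎

Call a triple $(u,r,\delta)$ *accurate* if, with $b=\lambda\delta$,
$$\|G_b(u)-\bar G_b(u)\|_{(s)}\le Lb^2/(5r),\tag{5}$$
$$S_b(u)^2\ge75L^2b^2\quad\text{whenever }\|u\|_2\le3\text{ and }\delta\le d(u)\le3r.\tag{6}$$

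**Lemma 9.** *Suppose (3) holds and $\|\hat u_l-u^*\|_2\le r_l$. Suppose also that $(0,1,1)$ and all triples $(u_k,r_l,\delta_l)$ of stage $l$ are accurate. Then step 5 does not stop the algorithm, and $\|\hat u_{l+1}-u^*\|_2\le r_{l+1}$.*

*Proof.* Every $\hat u_l$ is $s$-sparse and has norm at most one. Thus $u^*-\hat u_l$ is $2s$-sparse, and $u^*\in\mathcal K$.

*Sparsification.* The vector $v_k-\hat u_l$ is the mean of a random atom. In the Hilbert norm $(\|\cdot\|_T^2+\|\cdot\|_2^2)^{1/2}$, every atom has squared length at most $4sr^2M_x^2$. A greedy choice does at least as well as this random one, so each choice raises the minimized quantity by at most that amount. Hence
$$\|u_k-v_k\|_T^2+\|u_k-v_k\|_2^2\le4sr^2M_x^2/n\le b^2/4 .$$
It follows that $\|u_k\|_2\le3$ and $d(u_k)\le\|u_k-u^*\|_2\le3r$.

*Descent.* Write $G_k,\bar G_k,S_k$ for the quantities at $u_k$. Decompose $u^*-v_k=u^*-u_k+(u_k-v_k)$ and apply Lemma 8:
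$$\langle\bar G_k,u^*-v_k\rangle\ge\frac{S_k^2}{2L}-bS_k\ge\frac{S_k^2}{4L}-Lb^2 .$$
We have $\|u^*-v_k\|_2+\|u^*-v_k\|_1/\sqrt s\le5r$. By (1) and (5), replacing $\bar G_k$ by $G_k$ therefore costs at most $Lb^2$.

Lemma 8 and (5) also give $\|G_k\|_\infty\le M_xS_k+Lb$, so $\frac\eta2\|G_k\|_2^2\le S_k^2/(8L)+Lb^2$. Projection onto $\mathcal K$ does not increase the distance to $u^*$. Consequently,
$$\|v_{k+1}-u^*\|_2^2\le\|v_k-u^*\|_2^2-2\eta\Big(\frac{S_k^2}{8L}-3Lb^2\Big).$$
Summing over $k$ gives
$$\frac1K\sum_kS_k^2\le24L^2b^2+\frac{4Lr^2}{\eta K}\le25L^2b^2 .$$

*Selection.* By (6), at least two thirds of the $u_k$ have $d(u_k)<\delta$. These are nonzero and satisfy $\varrho(u_k,u^*)\le\sqrt2\delta$. Each of them qualifies in step 3, and every qualifying vector is within $3\delta$ of one of them. The selected vector thus has $\varrho(u_k,u^*)\le4.5\delta$.

Thresholding at most doubles this error, and rounding adds at most $\delta$. So one of $\pm\hat u_{l+1}$, say $w$, satisfies $\|w-u^*\|_2\le10\delta=r_{l+1}$.

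*Sign.* Since $w-u^*$ is $2s$-sparse, (3) gives $\|w-u^*\|_T\le\sqrt{2\beta}\,q=\sqrt2\lambda$. Accuracy of $(0,1,1)$ gives $S:=S_\lambda(0)\ge8L\lambda$ and
$$\langle G(0),w\rangle\ge\frac{S^2}{2L}-\sqrt2\lambda S-\frac{L\lambda^2}5>0 .$$
Hence $\hat u_{l+1}=w$. Finally, $\|\hat u_{l+1}-\hat u_l\|_2\le r_{l+1}+r_l\le2r_l$. ∎

### 5.2 Bounding the remainder term

Call stage $l$ *regular* if $\delta_l\ge\epsilon$ and $Tr_l^2\ge C_0H$, where $C_0\ge1$ is a large constant. The regular stages form an initial segment.

Let $\mathcal N_l$ be the set of vectors $z+n^{-1}\sum_{i\le n}a_i$, where the $a_i$ are atoms of stage $l$. For $l=0$ we take $z=0$. For $l\ge1$, $z$ ranges over the $s$-sparse vectors within distance $r_l$ of $u^*$ whose entries are multiples of $r_l/(10\sqrt s)$. This set is deterministic. It contains every $u_k$ of stage $l$ whenever $\|\hat u_l-u^*\|_2\le r_l$.

**Lemma 10.** *There is $C_0$, polynomially bounded in $L,M_x,\beta,1/\lambda$, such that the following holds on $\mathcal E$ outside an event of probability $\gamma$. For every regular $l$, the triple $(0,1,1)$ and all triples $(u,r_l,\delta_l)$ with $u\in\mathcal N_l$ are accurate.*

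### 5.3 Mathematical Induction

*Proof of Theorems 1 and 2.* Work on the event of Lemma 10, and let $l$ be the first index that is not regular. We have $\|\hat u_0-u^*\|_2=1=r_0$. Every regular stage has radius at least $T^{-1/2}$, so Lemma 9 gives $\|\hat u_l-u^*\|_2\le r_l$ by induction.

By step 5, all later stages together move the estimate by at most $2r_l/(1-q)\le3r_l$. Since $l$ is not regular,
$$\|\hat u-u^*\|_2\le4r_l\le4\max\Big\{\frac{10\epsilon}q,\ \sqrt{\frac{C_0H}T}\Big\}.$$
Substituting the value of $\epsilon$ from Lemma 7 completes the proof. ∎

## 6 Conclusion

With bounded innovation densities, unknown monotone links do not change the rate of sparse network estimation, even if the process never mixes. For counts, the price of the unknown link is governed by the arithmetic of the weights. For generic weights it is negligible once the in-degree is a large multiple of $\log T$.

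The results assume bounded observations, and the tuning uses bounds on the model constants. We have not optimized the constants, and those of Theorem 2 are not explicit.

## 7 Appendix

### 7.1 Proof of Lemma 7 for continuous data

We use Theorem 1.1 of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities at most $\rho$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(C\rho)^k$, with $C$ absolute. Write $\rho_2=(C\rho)^2$.

Condition on $\mathcal F_{t-1}$ and put $d=d(u)\ge\delta$. Choose orthonormal $e,e'$ such that $u\in\mathbb Re$ and $u^*=ae+de'$. The pair $(y,w)=(e^\top X_t,e'^\top X_t)$ has density at most $\rho_2$, and $\operatorname{Var}(y)\le M_x^2$.

Any function of the bin is a function $g(y)$. For fixed $y$ and $\tau\in(0,1]$, a change of variables gives
$$\int f'(ay+dw)\,\mathbf 1\{|f(ay+dw)-g(y)|\le\tau\delta\}\,\mathrm dw\le2\tau\delta/d\le2\tau .$$
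Integrate over $|y-\mathbb Ey|\le B$, and use Chebyshev's inequality outside this interval. With $\kappa_t=\mathbb Ef'(X_t^\top u^*)$, we obtain
$$\kappa_t\le4\rho_2B\tau+LM_x^2/B^2+L\,\mathbb P\big(|m_t-g(y)|>\tau\delta\big).$$

Take $B=2M_x\sqrt{L/\kappa}$ and $\tau=\min\{1,\kappa/(16\rho_2B)\}$. Then $V_t(u,\delta)\ge\tau^2\delta^2(\kappa_t-\kappa/2)/L$. On $\mathcal E$, the average of the right side is at least $\tau^2\delta^2\kappa/(2L)$. Thus (4) holds with
$$\lambda=\frac\tau{10L}\sqrt{\frac\kappa{2L}}.\qquad∎$$

### 7.2 Proof of Lemma 7 for count data

Condition on $\mathcal F_{t-1}$. Write $Z=Z_t$, $x=Z^\top u^*$ and $D=D(u^*)$. The coordinates of $Z$ are independent, centered and bounded by $2M_x$. Their variances $\sigma_k^2$ lie in $[p/2,M_x^2]$, and so does $\sigma^2=\operatorname{Var}(x)$.

We first show that, down to scale $1/D$, $x$ behaves like a Gaussian variable independent of any uncorrelated linear form. That second form may remain discrete.

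**Lemma 11.** *For each $\nu\in(0,1)$ there are $\mu,K_0>0$, depending only on $\nu,p,M_x$, with the following property. Let $\|u^*\|_\infty\le\mu$, and let $W=w^\top Z$ with $\|w\|_2=1$ and $\operatorname{Cov}(x,W)=0$. Then $(x,W)$ can be coupled with a pair of independent variables $\tilde x\sim N(0,\sigma^2)$ and $\tilde W\overset d=W$ so that*
$$\mathbb P\big(|x-\tilde x|\le K_0/D,\ |W-\tilde W|\le\nu\big)\ge1-\nu .$$

*Proof.* Let $\phi_k$ be the characteristic function of the $k$-th coordinate of $Z$. Put $z_k=\theta u_k^*+\zeta w_k$ and
$$\phi(\theta,\zeta)=\mathbb Ee^{i\theta x+i\zeta W}=\prod_k\phi_k(z_k).$$

*Low frequencies.* Boundedness gives $|\phi_k'(z)+\sigma_k^2z\phi_k(z)|\le Cz^2$ for all real $z$. Zero covariance gives $\sum_ku_k^*\sigma_k^2z_k=\sigma^2\theta$. Therefore
$$|\partial_\theta\phi+\sigma^2\theta\phi|\le C\sum_k|u_k^*|z_k^2\le C\mu(\theta^2+\zeta^2).$$
Integrating this differential inequality yields
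$$\big|\phi(\theta,\zeta)-e^{-\sigma^2\theta^2/2}\phi(0,\zeta)\big|\le C\mu|\theta|(\theta^2+\zeta^2).\tag{7}$$

*High frequencies.* By (B2),
$$|\phi_k(2\pi z)|\le1-2p+2p|\cos\pi z|\le\exp\{-8p\operatorname{dist}(z,\mathbb Z)^2\}.$$
Multiply over $k$ and use $\operatorname{dist}(v+v',\mathbb Z^M)^2\ge\frac12\operatorname{dist}(v,\mathbb Z^M)^2-\|v'\|_2^2$. For $|\theta|\le D$, the definition of $D$ then gives
$$|\phi(\theta,\zeta)|\le e^{\zeta^2}\exp\big\{-4p\operatorname{dist}\big(\tfrac{\theta}{2\pi}u^*,\mathbb Z^M\big)^2\big\}\le Ce^{\zeta^2}(1+|\theta|)^{-4}.\tag{8}$$

*Smoothing.* Let $\xi_1,\xi_2$ be independent of each other and of everything else, with density proportional to $(\sin(z/4)/z)^4$. They have finite variance, and their characteristic function vanishes outside $[-1,1]$. Choose $K_0\ge1$ with $\mathbb P(|\xi_1|>K_0/2)\le\nu/8$, and put $\Lambda=K_0/\nu$.

Let $g_1$ and $g_2$ be the densities of
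$$(x+\xi_1/D,\ W+\xi_2/\Lambda)\quad\text{and}\quad(\tilde x+\xi_1/D,\ \tilde W+\xi_2/\Lambda).$$
By Plancherel's identity, (7) and (8),
$$\|g_1-g_2\|_{L^2}^2\le C\int_{-\Lambda}^\Lambda\int_{\mathbb R}\min\big\{\mu|\theta|(\theta^2+\Lambda^2),\ e^{\Lambda^2}(1+|\theta|)^{-4}\big\}^2\,\mathrm d\theta\,\mathrm d\zeta .$$
The right side depends only on $\mu,\Lambda,p,M_x$. By dominated convergence it tends to zero with $\mu$.

Since $D\ge1/2$, both densities have second moments at most $C$. Hence $\|g_1-g_2\|_{L^1}\le CB\|g_1-g_2\|_{L^2}+C/B^2$ for every $B>0$. For small $\mu$, the total variation distance is therefore at most $\nu/2$.

Couple the two smoothed vectors maximally, and draw their summands from the conditional laws given the sums. With probability at least $1-\nu$, the sums agree and all four smoothing variables have magnitude at most $K_0/2$. ∎

We now prove Lemma 7. On $\mathcal E$, a fraction at least $\kappa/(2M_x^2)$ of the times satisfy $\operatorname{Var}(m_t\mid\mathcal F_{t-1})\ge\kappa/2$. Fix such a time and write $m_t=h(x)$, where $h$ is a translate of $f$. For $B=4M_x^2/\sqrt\kappa$, Chebyshev's inequality gives
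$$\kappa/2\le\mathbb E(h(x)-h(0))^2\le(h(B)-h(-B))^2+\kappa/4 .$$
Thus
$$h(B)-h(-B)\ge c_0:=\sqrt\kappa/2.\tag{9}$$

Decompose $u=au^*+\omega w$, where $\omega\ge0$, $\|w\|_2=1$, and $W=w^\top Z$ is uncorrelated with $x$. If $u=0$, any such $w$ will do. The linear map $u\mapsto\omega w$ has norm at most $C$ and annihilates $u^*$. Hence
$$|a|,\ \omega\le C,\qquad \omega\le C\|u\|_2\,d(u)\le CR\delta .$$
If $a\ne0$, then also $\omega/|a|=\|u^*-u/a\|_2\ge d(u)\ge\delta$.

We will choose $a_0\le1/10$, then $\lambda\le a_0$, and then $\nu$. Until the last paragraph of the proof, unmarked constants depend only on $L,M_x,p,\kappa$.

Apply Lemma 11 and set $\epsilon=K_0/(\nu D)$. Write
$$y=u^\top X_t=y_0+ax+\omega W,\qquad\tilde y=y_0+a\tilde x+\omega\tilde W .$$
For $\delta\ge\epsilon$, with probability at least $1-\nu$,
$$|h(x)-h(\tilde x)|\le L\nu\delta,\qquad|y-\tilde y|\le CR\nu\delta .\tag{10}$$
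Put $b=\lambda\delta$ and fix $g:\mathbb Z\to\mathbb R$.

**Case 1: $|a|\le a_0$.** Take $\nu$ so small that $CR\nu\le\lambda$. When (10) holds and $|\tilde x|\le B$, the variable $y$ lies in an interval of length $2Ba_0+2b$ determined by $\tilde W$. Thus $g(\lfloor y/b\rfloor)$ belongs to a set $\Gamma(\tilde W)$ with at most $(2B+4)a_0/b$ elements.

Put $\tau=c_0b/(4(2B+4)a_0)$, which is at most $\delta$. A change of variables gives
$$\int_{-B}^Bh'(z)\,\mathbf 1\{\operatorname{dist}(h(z),\Gamma)\le\tau\}\,\mathrm dz\le2\tau|\Gamma|\le c_0/2 .$$
By (9), the set of $z\in[-B,B]$ with $\operatorname{dist}(h(z),\Gamma)>\tau$ has length at least $c_0/(2L)$. Since $\tilde x$ is Gaussian and independent of $\tilde W$, it falls in this set with probability at least $c$.

For small $\nu$, (10) now gives $\mathbb P(|m_t-g(\lfloor y/b\rfloor)|\ge\tau/2)\ge c/2$. Hence
$$V_t(u,\delta)\ge c_1b^2/a_0^2,\tag{11}$$
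where $c_1$ does not depend on $a_0$, $\lambda$ or $R$.

**Case 2: $|a|>a_0$.** After changing the sign of $w$ if necessary, we have $\tilde y=y_0+a\tilde z$, where
$$\tilde z=\tilde x+\chi\tilde W,\qquad\delta\le\chi\le C/a_0 .$$
Write $g(\lfloor\tilde y/b\rfloor)=\tilde g(\tilde z)$.

The variable $W$ is centered, with $\mathbb EW^2\ge p/2$ and $\mathbb EW^4\le C$. Hölder's inequality gives $\mathbb EW_+=\mathbb EW_-\ge c$. Truncating, we find constants $c_2,C_2$ with
$$\mathbb P(c_2\le W\le C_2)\ge c_2,\qquad\mathbb P(c_2\le-W\le C_2)\ge c_2 .\tag{12}$$

Put $\ell=c_2\chi$. By (9),
$$\int_{-B-\ell}^{B+\ell}[h(z+\ell)-h(z-\ell)]\,\mathrm dz\ge2\ell c_0,$$
and the integrand is at most $2L\ell$. Let $\tau=c_0\ell/(4(B+\ell))$, so that $\tau\ge c(a_0)\delta$. The integrand is then at least $2\tau$ on a set $I$ of length at least $c_0/(2L)$.

For $z\in I$, either $h(z+\ell)-\tilde g(z)\ge\tau$ or $\tilde g(z)-h(z-\ell)\ge\tau$. By monotonicity, $|h(z-\chi\tilde W)-\tilde g(z)|\ge\tau$ throughout one of the two ranges in (12). On those ranges, the conditional density of $\tilde z$ at $z$ given $\tilde W$ is at least $c(a_0)$. Integrating over $I$ gives
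$$\mathbb P\big(|h(\tilde x)-g(\lfloor\tilde y/b\rfloor)|\ge\tau\big)\ge c(a_0).$$

Given $\tilde W$, the variable $\tilde y$ is Gaussian with standard deviation at least $a_0\sigma$. The sum of its density over any translate of $b\mathbb Z$ is at most $1/b+1/(a_0\sigma)$. It therefore lies within $CR\nu\delta$ of $b\mathbb Z$ with probability at most $CR\nu/\lambda$. Outside this event, (10) places $y$ and $\tilde y$ in the same bin. For small $\nu$ we conclude that
$$V_t(u,\delta)\ge c_3(a_0)\delta^2,\tag{13}$$
where $c_3(a_0)$ does not depend on $\lambda$ or $R$.

**Choice of constants.** Put $A=200L^2M_x^2/\kappa$. Choose $a_0$ so that $c_1/a_0^2\ge A$. Then choose $\lambda\le a_0$ so that $A\lambda^2\le c_3(a_0)$. This fixes $R$. Finally, choose $\nu$ small enough for both cases, which fixes $\mu$ and $K_0$.

By (11) and (13), $V_t(u,\delta)\ge Ab^2$ for a fraction at least $\kappa/(2M_x^2)$ of the times. This proves (4). ∎

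### 7.3 Proof of Lemma 10

Fix one of the triples $(u,r,\delta)$ and put $b=\lambda\delta$. Then $b\ge r/Q$, $Tr^2\ge C_0s$ and $\|u\|_1\le3\sqrt s$. The number $J$ of occupied bins is at most $8\sqrt sM_xQ/r$.

*Proof of (5).* We have
$$G_b(u)-\bar G_b(u)=\frac1T\sum_t(X_t-X_{t^-})Z_{t+1,j}.$$
In $\|\cdot\|_{(s)}$, first visits contribute at most
$$4\sqrt sM_x^2J/T\le32M_x^3Qr/C_0 .$$
For large $C_0$ this is at most $r/(10Q^2)$.

Let $N$ be the contribution of the other times. For a fixed $s$-sparse unit vector $w$, the coefficient $\alpha_t=w^\top(X_t-X_{t^-})\mathbf 1\{t^-<t\}$ is $\mathcal F_t$-measurable. By (3), $\sum_t\alpha_t^2\le4\beta T$ on $\mathcal E$. Hoeffding's lemma shows that, for each real $\theta$,
$$\exp\Big\{\theta\sum_{t\le k}\alpha_tZ_{t+1,j}-\tfrac12\theta^2M_x^2\sum_{t\le k}\alpha_t^2\Big\}\tag{14}$$
is a supermartingale in $k$. Therefore
$$\mathbb P\big(\langle N,w\rangle\ge z,\ \mathcal E\big)\le\exp\{-Tz^2/(8\beta M_x^2)\}.$$

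Take $z=r/(20Q^2)$, and use a $1/2$-net of at most $5^s$ points on each support. On $\mathcal E$, we obtain $\|N\|_{(s)}\le r/(10Q^2)$ outside probability $\binom Ms5^se^{-cTr^2}$. The two contributions total at most $r/(5Q^2)\le Lb^2/(5r)$.

*Proof of (6).* Let $g_t(k)$ be the value of $m$ at the last visit to bin $k$ before time $t$, or zero if there was none. This function is $\mathcal F_{t-1}$-measurable. Hence
$$U_t=\min\big\{(m_t-g_t(\lfloor u^\top X_t/b\rfloor))^2,\ \delta^2\big\}$$
satisfies $\mathbb E(U_t\mid\mathcal F_{t-1})\ge V_t(u,\delta)$.

Under the hypotheses of (6), Lemma 7 applies, because $3r\le R\delta$. Since $0\le U_t\le\delta^2$, Azuma's inequality gives $T^{-1}\sum_tU_t\ge80L^2b^2$ on $\mathcal E$, outside probability $e^{-cT}$. Except at first visits, $U_t\le(m_t-m_{t^-})^2$. Also $J/T\le8M_xQ/C_0$. For large $C_0$,
$$S_b(u)^2\ge80L^2b^2-J\delta^2/T\ge75L^2b^2 .$$

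*Union bound.* On each support, the possible centers $z$ correspond to lattice points in a ball of radius $10\sqrt s$. A volume comparison bounds their number by $C^s$. There are at most $\binom{2M+n}n$ averages of $n$ atoms, and $s\le n\le Cs$. Thus
$$\log|\mathcal N_l|\le Cs\log(eM/s).$$

For large $C_0$, the total failure probability at a regular stage $l$ is at most $e^{-cTr_l^2}$. At the $k$-th stage before the last regular one, $Tr_l^2\ge100^kC_0H$. The overall failure probability is therefore at most
$$\sum_{k\ge0}e^{-100^kH}\le2e^{-H}\le\gamma .$$
Every requirement on $C_0$ is polynomial in $L,M_x,\beta,1/\lambda$. ∎

### 7.4 Proof of Corollary 3

For $z\ge1/2$ and $\nu\le1/2$, we have $\mathbb P(\operatorname{dist}(za_i,\mathbb Z)\le\nu)\le12\rho_0\nu$. Hence $\mathbb E\operatorname{dist}(za_i,\mathbb Z)^2\ge8c_1^2$ for some $c_1=c_1(\rho_0)$. Hoeffding's inequality gives
$$\mathbb P\big(\operatorname{dist}(za,\mathbb Z^s)\le2c_1\sqrt s\big)\le e^{-2cs}.$$

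This distance is $\sqrt s$-Lipschitz in $z$. Take a union bound over a grid of mesh $c_1$. With probability at least $1-Ce^{-cs}$, the distance is at least $c_1\sqrt s$ for all $z\in[1/2,e^{cs}]$.

For $z\le1/2$ the distance equals $z\|a\|_2$. In particular, $\|a\|_2\ge2c_1\sqrt s$. For $s\ge C$ it follows that
$$\|u^*\|_\infty\le C/\sqrt s,\qquad\operatorname{dist}(zu^*,\mathbb Z^M)\ge\min\{z,c_1\sqrt s\}\quad(0<z\le e^{cs}).\tag{15}$$
Thus $D(u^*)\ge\min\{e^{cs},e^{pc_1^2s}\}$, and Theorem 2 applies. Smaller values of $s$ are covered by enlarging $C$. ∎

### 7.5 Proof of Proposition 4

Let nodes $2,\dots,M$ be independent over time and across nodes. Take them uniform on $[-1,1]$ for (B1), and uniform on $\{-1,0,1\}$ for (B2).

Set $X_{0,1}=0$. Node 1 has link $f=\frac16\tanh$ and an index $u$ supported on the other nodes. Given the past, it has density $(1+3my)/2$ on $[-1,1]$, or masses $1/3+my/2$ on $\{-1,0,1\}$, where $m$ is its conditional mean.

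The index $X_t^\top u$ is independent of the past and centered. Its variance is at least $1/3$ and its fourth moment is bounded, so it satisfies (12). The signal event therefore holds surely for an absolute $\kappa$. A net argument with Bernstein's inequality gives (3) for an absolute $\beta$, with probability at least $1-e^{-T}$. Here node 1 adds at most $\|w\|_2$ to $\|w\|_T$.

Each conditional density or mass of node 1 is at least $1/4$. By the chain rule and the $\chi^2$ bound, the Kullback–Leibler divergence between the processes with indices $u$ and $u'$ is at most $CT\|u-u'\|_2^2$.

Fix a unit vector $u^0$ supported on $\lceil s/2\rceil$ of the nodes $2,\dots,M$. On the rest of these nodes, the sparse Varshamov–Gilbert bound gives at least $\max\{8,e^{cs\log(eM/s)}\}$ unit vectors $v$ at mutual distance at least $1/2$, each with $\lfloor s/2\rfloor$ equal nonzero entries. Use the indices
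$$u=\sqrt{1-r^2}\,u^0+rv,\qquad r=c'\sqrt{s\log(eM/s)/T}\le1/2 .$$
For small $c'$, Fano's inequality proves the lower bound.

For $s\ge C$, choose $u^0$ to satisfy (15). Then $\|u\|_\infty\le C/\sqrt s$, so $\operatorname{dist}(zu,\mathbb Z^M)=z$ for $z\le c\sqrt s$. For larger $z\le e^{cs}$, the coordinates of $u^0$ alone give a distance of at least $c\sqrt s$. Hence $D(u)\ge e^{cs}$. ∎

### 7.6 Proof of Proposition 5

Write $\Delta=\operatorname{gap}(u^*)$. Every nonzero entry of $u^*$ has magnitude at least $\Delta$. We can therefore rotate two such entries to obtain a unit vector $u'$ with $\|u'-u^*\|_2=\Delta/(6M_x)$. Then $|x^\top(u'-u^*)|\le\Delta/4$ for every state $x$.

For each value $z$ of $x^\top u^*$, set $\psi=z$ on $[z-\Delta/4,z+\Delta/4]$. Interpolate linearly between these intervals and extend by constants. The function $\psi$ is non-decreasing and 2-Lipschitz, and $(f\circ\psi)(x^\top u')=f(x^\top u^*)$ for every state. This proves the first claim. The gap for equal weights is immediate.

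For random weights, every nonzero $k\in\mathbb Z^s$ satisfies $\mathbb P(|k^\top a|\le\tau)\le2\rho_0\tau$. There are at most $(4M_x+1)^s$ differences of states on the support. A union bound with $\tau=e^{-Cs}$, together with $\|a\|_2\le\sqrt s$, proves the last claim. ∎

### 7.7 Proof of Proposition 6

The output $\hat u$ lies in a deterministic set of at most $e^{Cs\log(MT)}$ sparse grid points. Counting monotone sequences gives $\log|\mathcal M_h|\le CT^{1/3}\log(es)$. Let $P$ be the number of resulting pairs $(g,u)$, and write $e_t=g(X_t^\top u)-m_t$ for such a pair.

Apply (14) with coefficients $\pm e_t$ and $\theta=1/(2M_x^2)$. With probability at least $1-\gamma$, all pairs satisfy
$$2\Big|\sum_te_tZ_{t+1,j}\Big|\le\frac12\sum_te_t^2+4M_x^2\log(2P/\gamma).$$
By the definition of $\hat f$, the mean squared error of $(\hat f,\hat u)$ is then at most three times that of any $(g,\hat u)$, plus $16M_x^2\log(2P/\gamma)/T$.

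Take $g\in\mathcal M_h$ to be a discretization of $z\mapsto f(z+\bar X^\top(u^*-\hat u))$. By (3), its root mean squared error is at most
$$(L+1)h+L\sqrt{2\beta}\,\|\hat u-u^*\|_2 .$$
Combining the two bounds proves the proposition. ∎
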